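# Linear Differential Equations and the Approximation Order of Affine-Invariant Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $L_q$ approximation of the Sobolev class $W_p^{r,d}$ by sums of $n$ terms $c\,\phi(Ax+b)$, where $\phi$ is a continuous function of $\ell\le d$ variables and all parameters are unrestricted. Let $\kappa$ be the least integer such that, for any $\kappa+1$ of its variables, $\phi$ weakly solves a nontrivial linear differential equation with polynomial coefficients that differentiates only in those variables. We prove that the error is at least of order $n^{-r/(d-\kappa)}$ if $1\le\kappa<d$, and at least of order $(n\log n)^{-r/d}$ if $\kappa=0$. The bounds persist when each term solves its own equations of bounded order and degree. The case $\kappa=0$ includes every continuous semialgebraic $\phi$ and the multiquadric, thin-plate and Matérn kernels with free anisotropic scaling. For $1\le\kappa<d$ and $q\le p$ the order is exact: every real constant-coefficient system whose complex zero set has dimension $\kappa$ has a solution attaining it.**

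***Index Terms*—Affine invariance, approximation error, dictionaries, holonomic functions, moments, pseudodimension.**

## I. Introduction

Neural networks, radial basis networks and wavelet networks are all formed by adding affine copies $\phi(Ax+b)$ of a function $\phi$ of $\ell$ variables. A basic question is which property of $\phi$ limits the accuracy that $n$ copies can reach on functions of $d$ variables with $r$ derivatives.

For unrestricted parameters, two kinds of answer are known. Maiorov and Meir [1] obtained the lower bound $c(n\log n)^{-r/d}$ for rational, spline and exponential $\phi$. They pointed out that no such bound holds in general, since a specially constructed univariate $\phi$ attains $n^{-r/(d-1)}$ [3]. For an arbitrary $\phi$ with $\ell<d$, the best possible order is $n^{-r/(d-\ell)}$. This is due to Maiorov [2] for $\ell=1$ in $L_2$, and to Geuchen, Salanevich, Schavemaker and Voigtlaender [4] in general. Maiorov [5] also found the order $n^{-r/(d-1)}$ in $L_2$ for arbitrary radial functions.

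These results leave out many dictionaries in common use. The method of [1] needs the values of $\phi(Ax+b)$ on a grid to be piecewise rational in a few parameters, which already fails for the multiquadric $(1+\|u\|^2)^{1/2}$. One can still appeal to the pseudodimension [6], but the general estimates for it, such as $O(n^4)$ for Pfaffian functions [7], lose the exponent. Other lower bounds assume continuous selection of the parameters, as in [8], or limit their size, as in [19].

We show that a single integer $\kappa(\phi)\in\{0,\dots,\ell\}$ accounts for both kinds of answer and for a scale of cases between them. Informally, the general solution of the linear differential equations satisfied by $\phi$ depends on arbitrary functions of $\kappa(\phi)$ variables. For continuous $\phi$ with $\ell\le d$ and $\kappa(\phi)<d$, the approximation exponent is at most $r/(d-\kappa(\phi))$ (Corollary 3.1). This follows from a bound for sums in which every term may solve a different system of bounded order and degree (Theorem 3.1). The terms may have integrable singularities along algebraic hypersurfaces. Theorem 4.1 gives matching upper bounds for constant-coefficient systems when $\kappa\ge1$ and $q\le p$.

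The main step is to show that the moments of degree at most $D$ of one term lie, up to closure, in a subspace of dimension $O(D^\kappa)$ that depends polynomially on boundedly many parameters. No estimate of the coefficients is needed.

Several ideas are borrowed. Polynomial moments were combined with Warren's theorem [10] for ridge functions in [2], [4]. The dimension count and the use of complex powers in Lemma 3.2 adapt Bernstein's method [11]; see also [12], [13]. The integer $\kappa$ is a version of Kolchin's differential type [14]. Recurrences for the moments of univariate piecewise holonomic functions were derived by Batenkov [15], and a related finiteness theorem is known for Feynman integrals [16].

Throughout, logarithms are to base 2. Constants $c,C$ depend only on $d$ and $r$ unless stated otherwise. For $B\ge2$, the symbol $B^{O(1)}$ denotes a quantity bounded by a power of $B$ whose exponent depends only on $d$.

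## II. Preliminaries

Let $I^d=[0,1]^d$, $1\le p,q\le\infty$, and let $r$ be a positive integer. The class $W_p^{r,d}$ consists of the functions whose derivatives of order at most $r$ have $L_p(I^d)$ norm at most 1. Put

$$\operatorname{dist}(F,H,L_q)=\sup_{f\in F}\inf_{h\in H}\|f-h\|_{L_q(I^d)},\qquad \langle f,g\rangle=\int_{I^d}fg .$$

For $\ell\le d$ and a locally integrable $\phi:\mathbb R^\ell\to\mathbb R$, let

$$H_n^\ell(\phi)=\Big\{\sum_{i=1}^n c_i\phi(A_ix+b_i):\ A_i\in\mathbb R^{\ell\times d},\ b_i\in\mathbb R^\ell,\ c_i\in\mathbb R\Big\}.$$

If $\phi$ is not continuous, we require $\operatorname{rank}A_i=\ell$, so that each term is defined almost everywhere and is integrable. Differential equations are understood in the sense of distributions. The real zero set of a polynomial $Q$ is $Z(Q)$.

*Definition 1 (Type):* Let $U\subseteq\mathbb R^\ell$ be open, and let $0\le\kappa\le\ell$ and $B\ge2$ be integers. A locally integrable $\phi$ has *type $(\kappa,B)$ on $U$* if, for every $S\subseteq\{1,\dots,\ell\}$ with $|S|=\kappa+1$, it is annihilated on $U$ by a nonzero operator

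$$L_S=\sum_{|\beta|\le B,\ \operatorname{supp}\beta\subseteq S}a_{S,\beta}(u)\,\partial^\beta .$$

Here the $a_{S,\beta}$ are real polynomials of degree at most $B$ in all $\ell$ variables. We write $\kappa(\phi)$ for the least $\kappa$ such that $\phi$ has type $(\kappa,B)$ on $\mathbb R^\ell$ for some $B$.

The condition is empty when $\kappa=\ell$, so $\kappa(\phi)\le\ell$ always.

*Definition 2 (Dictionary of a given type):* For $0\le\kappa<d$, let $\mathcal G(\kappa,B)$ consist of all $g\in L_1(I^d)$ of the form $g(x)=\phi(Ax+b)$, where $A$ is an invertible $d\times d$ matrix and $\phi$ has type $(\kappa,B)$ on $A(0,1)^d+b$. Let $\mathcal G_n(\kappa,B)$ be the set of sums of $n$ such functions.

Both $\phi$ and its equations may change from term to term. The next lemma allows equations to be checked away from a hypersurface.

*Lemma 2.1:* Let $v$ be locally integrable on an open set $U$, let $Q\ne0$ be a polynomial, and let $L$ be an operator of order at most $K$ with polynomial coefficients.

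(a) If $Lv=0$ on $U\setminus Z(Q)$, then $Q^{K+1}Lv=0$ on $U$.

(b) If $\lambda>K$ and $L(|Q|^\lambda v)=0$ on $U\setminus Z(Q)$, then this holds on $U$.

*Proof:* Take $\chi\in C_c^\infty(\mathbb R)$ equal to 1 near 0, and put $\chi_\epsilon=\chi(Q/\epsilon)$. If $\psi$ is a test function on $U$, then $(1-\chi_\epsilon)\psi$ is a test function on $U\setminus Z(Q)$. Hence the two distributions, applied to $\psi$, equal

$$\int v\,L^*(Q^{K+1}\chi_\epsilon\psi)=O(\epsilon)\qquad\text{and}\qquad\int|Q|^\lambda v\,L^*(\chi_\epsilon\psi)=O(\epsilon^{\lambda-K}),$$

respectively. Let $\epsilon\to0$. □

We also need Warren's bound.

*Lemma 2.2 ([10]):* If $m\ge N$, then $m$ real polynomials of degree at most $\Delta$ in $N$ variables realize at most $(4e\Delta m/N)^N$ sign vectors in $\{-1,1\}^m$.

The proof of the lower bound has three steps.

- The Laplace transform of $g\in\mathcal G(\kappa,B)$ is shown to have type $(\kappa,B^{O(1)})$.
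- Its equations express the moments of $g$ through a small number of linear and nonlinear parameters.
- The sign patterns of the moments against localized polynomials are counted, with the two kinds of parameter treated separately.

## III. Lower Bounds for Dictionary-Based Approximation

Fix $0\le\kappa<d$. We begin with a reduction of derivatives, of the classical Riquier–Janet kind, which will be used twice.

Suppose that operators $L_S$ in $d$ variables are given as in Definition 1. Assign to a multi-index the weight

$$\omega(\beta)=\sum_{j=1}^d(B+1)^{j-1}\beta_j,\qquad\text{so that}\quad|\beta|\le\omega(\beta)\le(B+1)^d|\beta| .$$

The weight is injective on $\{0,\dots,B\}^d$. Thus $L_S$ has a unique nonzero term $a_S\partial^{\gamma_S}$ of largest weight.

Call $\beta$ *free* if at most $\kappa$ of its entries are $\ge B$. For every $\Omega\ge0$,

$$\#\{\beta\text{ free}:\ \omega(\beta)\le\Omega\}\le(2B)^d(\Omega+1)^\kappa. \tag{1}$$

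If $\beta$ is not free, let $S$ consist of the first $\kappa+1$ indices $j$ with $\beta_j\ge B$. Then $\beta\ge\gamma_S$ componentwise, and the Leibniz rule gives

$$\partial^{\beta-\gamma_S}L_S=a_S\partial^\beta+\sum_{\omega(\beta')<\omega(\beta)}c_{\beta\beta'}\,\partial^{\beta'}. \tag{2}$$

Each $c_{\beta\beta'}$ is a polynomial of degree at most $B$. Once $\gamma_S$ is fixed, it is a fixed linear combination of the coefficients of $L_S$ and their derivatives.

*Lemma 3.1:* For each $g\in\mathcal G(\kappa,B)$ there is a polynomial $Q\ne0$ of degree at most $2^dB$ such that, for all $K\ge1$, the space

$$V_K=\operatorname{span}\{x^\alpha\partial^\beta g:\ |\alpha|\le K,\ |\beta|\le K\}$$

of distributions on $(0,1)^d\setminus Z(Q)$ has dimension at most $B^{O(1)}K^{d+\kappa}$.

*Proof:* An invertible affine change of variables preserves degrees of polynomials and orders of derivatives. We may therefore work with $\phi$ in place of $g$.

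Put $Q=\prod_Sa_S$ and $\delta=2^dB$. We claim that $Q^{\omega(\beta)}\partial^\beta\phi$ is a combination of free derivatives of $\phi$ of weight at most $\omega(\beta)$, with polynomial coefficients of degree at most $\delta\omega(\beta)$. This is clear for free $\beta$. Otherwise, (2) yields

$$Q^{\omega(\beta)}\partial^\beta\phi=-\sum_{\beta'}\frac{Q}{a_S}\,c_{\beta\beta'}\,Q^{\omega(\beta)-\omega(\beta')-1}\cdot Q^{\omega(\beta')}\partial^{\beta'}\phi .$$

Since $(Q/a_S)c_{\beta\beta'}$ has degree at most $\delta$, the claim follows by induction on the weight.

Let $\Omega=(B+1)^dK$. By the claim, $Q^\Omega V_K$ lies in the span of the free derivatives of weight at most $\Omega$, multiplied by monomials of degree at most $K+\delta\Omega$. Multiplication by $Q^\Omega$ is injective off $Z(Q)$. By (1),

$$\dim V_K\le(K+\delta\Omega+1)^d(2B)^d(\Omega+1)^\kappa .\qquad\square$$

The singular set of $g$ and the boundary of the cube disappear when we pass to the Laplace transform.

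*Lemma 3.2:* There is an integer $B'=B^{O(1)}$ such that, for every $g\in\mathcal G(\kappa,B)$, the function

$$F(\xi)=\int_{I^d}g(x)e^{\xi\cdot x}\,dx$$

has type $(\kappa,B')$ on $\mathbb R^d$.

*Proof:* Extend $g$ by zero, and put $R=Q\prod_jx_j(1-x_j)$. The complement of $Z(R)$ is the disjoint union of $(0,1)^d\setminus Z(Q)$ and an open set on which $g=0$. So we may regard $V_K$ as a space of distributions on $\mathbb R^d\setminus Z(R)$.

Off $Z(R)$, the derivative $\partial^\gamma|R|^\lambda$ equals $|R|^\lambda R^{-|\gamma|}$ times a polynomial in $(\lambda,x)$ of degree at most $|\gamma|\deg R$ in $x$. Hence, for $|\alpha|,|\beta|\le K$,

$$\partial^\beta\big(x^\alpha|R|^\lambda g\big)=|R|^\lambda R^{-K}v_{\alpha\beta}(\lambda)\qquad\text{off }Z(R), \tag{3}$$

where $v_{\alpha\beta}$ is a polynomial in $\lambda$ with coefficients in $V_{K'}$, and $K'=(1+\deg R)K$.

Fix $S$ with $|S|=\kappa+1$. At least $K^{d+\kappa+1}/(d!)^2$ of these pairs $(\alpha,\beta)$ have $\operatorname{supp}\alpha\subseteq S$. By Lemma 3.1, this number exceeds $\dim V_{K'}$ for some $K=B^{O(1)}$ independent of $g$. The corresponding $v_{\alpha\beta}$ are then linearly dependent over $\mathbb R(\lambda)$. So there are real polynomials $t_{\alpha\beta}$, not all zero, with

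$$\sum t_{\alpha\beta}(\lambda)v_{\alpha\beta}(\lambda)=0 .$$

After dividing by a power of $\lambda$, we may assume that some $t_{\alpha\beta}(0)\ne0$.

By (3), the operator $\sum t_{\alpha\beta}(\lambda)\,\partial^\beta\circ x^\alpha$ annihilates $|R|^\lambda g$ off $Z(R)$. For $\lambda>K$ it does so on all of $\mathbb R^d$, by Lemma 2.1(b). As $g$ has compact support, we may test against $e^{\xi\cdot x}$:

$$\sum t_{\alpha\beta}(\lambda)(-\xi)^\beta\int_{I^d}x^\alpha|R|^\lambda g\,e^{\xi\cdot x}\,dx=0\qquad(\lambda>K).$$

The left side is holomorphic for $\operatorname{Re}\lambda>0$, so it vanishes for all $\lambda>0$. The set $Z(R)$ has measure zero, and dominated convergence as $\lambda\downarrow0$ gives

$$\sum t_{\alpha\beta}(0)(-\xi)^\beta\,\partial^\alpha F(\xi)=0 .$$

This operator is nonzero, has order and degree at most $K$, and differentiates only in the variables of $S$. Take $B'=K$. □

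Write $\mu_D(g)=(\langle g,x^\alpha\rangle)_{|\alpha|\le D}$ for the vector of moments.

*Lemma 3.3:* For each $D\ge1$ there is a matrix $M(\theta)$ with the following properties.

1. It has at most $B^{O(1)}D^\kappa$ columns.
2. Its entries are polynomials of degree at most $B^{O(1)}D$ in $B^{O(1)}$ real variables $\theta$.
3. For every $g\in\mathcal G(\kappa,B)$, the vector $\mu_D(g)$ is a limit of vectors of the form $M(\theta)w$.

*Proof:* Apply the reduction (2), with $B'$ in place of $B$, to the operators that annihilate $F$. Take a point $\xi_0$ at which no $a_S$ vanishes, and scale each $L_S$ so that $a_S(\xi_0)=1$. Let $\theta$ list the Taylor coefficients at $\xi_0$ of all coefficients of all the $L_S$. There are $B^{O(1)}$ of them.

For $\alpha$ not free, (2) gives

$$\partial^\alpha F(\xi_0)=-\sum_{\omega(\alpha')<\omega(\alpha)}c_{\alpha\alpha'}(\xi_0)\,\partial^{\alpha'}F(\xi_0).$$

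Here $c_{\alpha\alpha'}(\xi_0)$ is a linear form in $\theta$, determined by the tuple $\gamma=(\gamma_S)_S$.

Let $\Omega=(B'+1)^dD$, and let $w$ list the free derivatives of $F$ at $\xi_0$ of weight at most $\Omega$. Induction on the weight gives

$$(\partial^\alpha F(\xi_0))_{|\alpha|\le D}=M_\gamma(\theta)w,$$

where $M_\gamma$ is a polynomial matrix of degree at most $\Omega$ that depends on $g$ only through $\gamma$. By (1), it has at most $B^{O(1)}D^\kappa$ columns.

There are at most $(B'+1)^{d2^d}=B^{O(1)}$ tuples $\gamma$. Form $M$ by placing all the $M_\gamma$ side by side. Finally, admissible points $\xi_0$ exist arbitrarily near 0, and $\partial^\alpha F(0)=\langle g,x^\alpha\rangle$. □

Applying Lemma 2.2 to $\theta$ and $w$ together would cost a logarithm for each coordinate of $w$. The following count avoids this. It uses the familiar fact that a maximal-margin separator is determined by its support vectors.

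*Lemma 3.4:* Let $\Phi(\theta)$ be an $m\times\rho$ matrix of polynomials of degree at most $\Delta$ in $N$ variables, where $\rho,N\le m$. The number of $\sigma\in\{-1,1\}^m$ for which some $\theta,w$ satisfy $\sigma_j(\Phi(\theta)w)_j>0$ for all $j$ is at most

$$\Big(\frac{2em}{\rho}\Big)^\rho\Big(\frac{8e\rho\Delta m}{N}\Big)^N .$$

*Proof:* Given such $\sigma$ and $\theta$, let $w^*$ be the point of least Euclidean norm in the nonempty polyhedron $\{w:\sigma_j(\Phi(\theta)w)_j\ge1\ \forall j\}$. It lies in the span of the rows whose constraints are active. Let $J$ index a basis of this span chosen among those rows. Then $1\le|J|\le\rho$ and

$$w^*=\Phi_J^T(\Phi_J\Phi_J^T)^{-1}\sigma_J .$$

Since $\det(\Phi_J\Phi_J^T)>0$, the vector $\sigma$ is the sign vector of $\Phi\Phi_J^T\operatorname{adj}(\Phi_J\Phi_J^T)\sigma_J$. The entries of the latter are polynomials in $\theta$ of degree at most $2\rho\Delta$. There are at most $(2em/\rho)^\rho$ pairs $(J,\sigma_J)$, and Lemma 2.2 applies to each. □

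*Theorem 3.1:* Let $0\le\kappa<d$, $B\ge2$, $n\ge2$ and $1\le p,q\le\infty$. Then

$$\operatorname{dist}(W_p^{r,d},\mathcal G_n(\kappa,B),L_q)\ge cB^{-C}\begin{cases}(n\log n)^{-r/d},&\kappa=0,\\ n^{-r/(d-\kappa)},&1\le\kappa<d.\end{cases}$$

*Proof:* Since $I^d$ has measure 1, it suffices to treat $p=\infty$, $q=1$. Divide $I^d$ into $m=s^d$ equal cubes with centers $y_1,\dots,y_m$. The integer $s\ge2$ is chosen at the end.

*Test polynomials.* Fix an integer $L=L(d)\ge2$ with

$$\eta:=(1+\pi^2/L^2)^d-1\le3^{-d}/2 .$$

Let $k$ be the odd member of $\{Ls,Ls+1\}$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Then $P(t)=(T_k(t)/(kt))^2$ is an even polynomial. From $T_k(\sin\vartheta)=\pm\sin k\vartheta$ we get

$$0\le P(t)\le\min\{1,(kt)^{-2}\}\quad(|t|\le1),\qquad P(t)\ge4/\pi^2>1/3\quad(|t|\le1/k).$$

Put $P_j(x)=\prod_{i=1}^dP(x_i-y_{j,i})$. These polynomials have degree at most $D=2dk\le Cs$.

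In one coordinate, the centers other than the nearest contribute at most $2\sum_{i\ge1}L^{-2}(i-\tfrac12)^{-2}=\pi^2/L^2$. Multiplying over the coordinates, we find that on the $j$th cube

$$\sum_{j'\ne j}P_{j'}\le\eta,\qquad\sum_{j'}P_{j'}\le2. \tag{4}$$

*Target functions.* Fix an even smooth $\psi\ge0$, supported in $(-1,1)^d$, with integral 1. The functions $\psi_j(x)=\psi(k(x-y_j))$ are supported in distinct cubes. For a small $c_0=c_0(d,r)$,

$$f_\sigma=c_0k^{-r}\sum_j\sigma_j\psi_j\in W_\infty^{r,d}\qquad\text{for all }\sigma\in\{-1,1\}^m .$$

We have $\langle\psi_j,P_j\rangle\ge3^{-d}k^{-d}$, and evenness gives $\langle\psi_{j'},P_j\rangle=\langle\psi_j,P_{j'}\rangle$. By (4),

$$\sigma_j\langle f_\sigma,P_j\rangle\ge\tau:=\tfrac12c_03^{-d}k^{-r-d}\qquad\text{for all }j. \tag{5}$$

*Counting.* For $h\in\mathcal G_n(\kappa,B)$, the vector $(\langle h,P_j\rangle)_{j\le m}$ is a fixed linear image of $\mu_D(h)$. Apply this linear map to $[M(\theta_1),\dots,M(\theta_n)]$ and append a column of ones. Call the result $\Phi(\theta)$. After padding, its parameters in the sense of Lemma 3.4 are

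$$\rho=EnD^\kappa,\qquad N=En,\qquad\Delta=ED,$$

for an integer $E=B^{O(1)}$, $E\ge2$. Let $\mathcal S\subseteq\{-1,1\}^m$ be the set of sign vectors counted in that lemma.

By Lemma 3.3, $(\langle h,P_j\rangle)_j$ is a limit of vectors $\Phi(\theta)w$. Using the column of ones, we can take these vectors to have no zero entries. Therefore some member of $\mathcal S$ agrees with the sign of $\langle h,P_j\rangle$ at every $j$ where this number is nonzero.

Suppose that

$$s^d\ge C_1En\,(s^\kappa+\log s) \tag{6}$$

with $C_1=C_1(d)$ sufficiently large. Then $N\le\rho\le m/100$, and $8e\rho\Delta m/N\le s^C$ with $C$ independent of $C_1$. Lemma 3.4 gives

$$\log|\mathcal S|\le\frac m{100}\log(200e)+CEn\log s\le0.35\,m .$$

A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ points. So some $\sigma$ differs from every member of $\mathcal S$ in more than $m/8$ places.

For this $\sigma$ and every $h\in\mathcal G_n(\kappa,B)$, more than $m/8$ indices satisfy $\sigma_j\langle h,P_j\rangle\le0$. By (4) and (5),

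$$2\|f_\sigma-h\|_{L_1}\ge\sum_j|\langle f_\sigma-h,P_j\rangle|\ge m\tau/8\ge cs^{-r}.$$

If $\kappa\ge1$, condition (6) holds for $s=\lceil(2C_1En)^{1/(d-\kappa)}\rceil$. If $\kappa=0$, it holds for $s=\lceil(C_2En\log(En))^{1/d}\rceil$ with $C_2$ large, and $\log(En)\le E\log n$. Both bounds follow. □

*Corollary 3.1:* Let $\ell\le d$, and let $\phi$ be locally integrable on $\mathbb R^\ell$ with $\kappa=\kappa(\phi)<d$. With the rank convention of Section II, there is $c=c(\phi,d,r)>0$ such that, for all $n\ge2$ and $1\le p,q\le\infty$,

$$\boxed{\operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\ge c\begin{cases}(n\log n)^{-r/d},&\kappa=0,\\ n^{-r/(d-\kappa)},&1\le\kappa<d.\end{cases}}$$

*Proof:* Regard $\phi$ as a function on $\mathbb R^d$ that does not depend on the last $d-\ell$ variables. It still has type $(\kappa,B)$, since we may take $L_S=\partial_j$ whenever $S$ contains an index $j>\ell$. A matrix of rank $\ell$ can be completed to an invertible one, so the corresponding term belongs to $\mathcal G(\kappa,B)$. If $\phi$ is continuous, terms of lower rank are uniform limits of such terms. □

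We now evaluate $\kappa$ for several classes.

### A. Semialgebraic and Holonomic Functions

Let $\phi$ be locally integrable. Suppose that, for some polynomial $Q\ne0$, it is analytic on each of the finitely many components of $\mathbb R^\ell\setminus Z(Q)$. Suppose also that on each component its derivatives span a finite-dimensional space over the field $\mathbb R(u)$ of rational functions.

The direct sum of these spaces is finite-dimensional. For each $j$, the functions $\phi,\partial_j\phi,\partial_j^2\phi,\dots$ therefore satisfy a nontrivial linear relation with polynomial coefficients, the same on all components. Lemma 2.1(a) then gives $\kappa(\phi)=0$.

The hypothesis is preserved by sums and by locally integrable products. It holds for the following functions.

- Every locally integrable semialgebraic function. Such a function is analytic and algebraic off a hypersurface [20], and its derivatives lie in the finite extension of $\mathbb R(u)$ that it generates. This includes the splines and the locally integrable rational functions of [1].
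- Exponentials, sines and cosines of polynomials, and hence Gaussian and real Gabor functions.
- Locally integrable univariate functions that solve a linear equation with polynomial coefficients on each of finitely many intervals partitioning the line. Examples are erf, GELU, arctan, fractional powers of ReLU, and the Bessel function $J_0$.

*Remark 1:* The bound can hold when point values give no information. The function $\phi(t)=\cos\sqrt{|t|}$ has $\kappa(\phi)=0$. Given distinct points $x_1,\dots,x_m$, choose $a$ so that the numbers $a\cdot x_j$ are distinct. The analytic functions $b\mapsto\sqrt{a\cdot x_j+b}$ have distinct branch points and are linearly independent. So their values are rationally independent for all but countably many large $b$. Scaling $(a,b)$ and applying Kronecker's theorem shows that the restriction of $H_1^1(\phi)$ to these points is dense in $\mathbb R^m$. Thus one term has maximal pseudodimension on every finite set, while the error of $n$ terms is at least $c(n\log n)^{-r/d}$.

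### B. Radial Functions

Let $\ell=d\ge2$, and let $\phi(u)=G(\|u\|)$ be locally integrable. Suppose that $G$ solves a linear equation of order $k$ with polynomial coefficients on each of finitely many intervals partitioning $(0,\infty)$. Off the origin and finitely many spheres, the $\mathbb R(u)$-span of the functions

$$\|u\|^iG^{(j)}(\|u\|),\qquad i\in\{0,1\},\quad 0\le j<k,$$

is closed under differentiation. Hence $\kappa(\phi)=0$. The bound $c(n\log n)^{-r/d}$ therefore holds for multiquadrics, inverse multiquadrics, thin-plate and polyharmonic splines, and Matérn and Wendland kernels. The centers, coefficients and invertible matrices are all free.

If $G$ is merely continuous, $\phi$ is still annihilated by $u_i\partial_j-u_j\partial_i$, so it has type $(1,2)$. Theorem 3.1 gives the lower bound $cn^{-r/(d-1)}$ for sums $\sum_iG_i(\|A_ix+b_i\|)$ with arbitrary continuous profiles. This extends the order found in [5] to anisotropic terms and all $p,q$.

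### C. Ridge Functions and Solutions of One Equation

An arbitrary locally integrable $\phi$ has type $(\ell,2)$. For $\ell<d$, Theorem 3.1 thus recovers on the cube the bound $cn^{-r/(d-\ell)}$ of [2], [4].

If $\phi$ satisfies even one nontrivial linear equation with polynomial coefficients, then $\kappa(\phi)\le\ell-1$. For $2\le\ell\le d$ the bound improves to $cn^{-r/(d-\ell+1)}$. In particular, when $\ell=d\ge2$, the error is at least $cn^{-r}$.

## IV. Upper Bounds

Suppose first that $\phi$ is continuous and that its restriction to some line segment is smooth and not a polynomial. Using matrices of rank one, the results of [8] and [9, Sec. 6] give the upper bound $Cn^{-r/d}$ for $q\le p$. When $\kappa(\phi)=0$, Corollary 3.1 is then sharp up to the logarithm. This applies to the multiquadric, thin-plate and Matérn kernels.

For $\kappa\ge1$ there is no gap, and the bound is attained within every constant-coefficient system of the appropriate dimension. We use the criterion of Godefroy and Shapiro.

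*Lemma 4.1 ([17]):* Let $T$ be a continuous linear operator on a separable complex Fréchet space. Suppose that the eigenvectors with eigenvalues of modulus less than 1 span a dense subspace, and that the same holds for modulus greater than 1. Then some vector has a dense orbit under $T$.

*Theorem 4.1:* Let $\ell\le d$. Let $\Lambda_1,\dots,\Lambda_s$ be real polynomials whose common zero set $Y\subseteq\mathbb C^\ell$ has complex dimension $\kappa$, where $1\le\kappa<d$. Every continuous solution on $\mathbb R^\ell$ of

$$\Lambda_1(\partial)\phi=\dots=\Lambda_s(\partial)\phi=0 \tag{7}$$

has $\kappa(\phi)\le\kappa$. Moreover, (7) has a real-analytic solution such that, for all $r$ and all $1\le q\le p\le\infty$,

$$cn^{-r/(d-\kappa)}\le\operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\le Cn^{-r/(d-\kappa)} .$$

The constants may depend on the system.

*Proof:* If $|S|=\kappa+1$, the projection of $Y$ to the coordinates in $S$ is not Zariski dense. So a nonzero polynomial in these coordinates vanishes on $Y$. Multiplying by its conjugate, we may assume that it is real. By the Nullstellensatz, a power of it lies in the ideal generated by the $\Lambda_i$. This gives $\kappa(\phi)\le\kappa$, and the lower bound follows from Corollary 3.1.

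*Construction of $\phi$.* Let $Y_0$ be an irreducible component of $Y$ of dimension $\kappa$, and put $e_\zeta(u)=e^{\zeta\cdot u}$. Let $X$ be the closed span of $\{e_\zeta:\zeta\in Y_0\}$ in the space of entire functions on $\mathbb C^\ell$, with locally uniform convergence. Every member of $X$ solves (7).

Some coordinate, say $\zeta_1$, is nonconstant on $Y_0$, and so takes all but finitely many complex values there. The two relatively open sets $\{\zeta\in Y_0:\pm\operatorname{Re}\zeta_1>0\}$ are therefore nonempty.

The exponentials from either set span a dense subspace of $X$. Indeed, suppose that a continuous functional $\nu$ on the entire functions annihilates them. The entire function $\zeta\mapsto\nu(e_\zeta)$ then vanishes on a nonempty open part of the irreducible variety $Y_0$, and hence on all of $Y_0$.

Translation by 1 in the variable $u_1$ multiplies $e_\zeta$ by $e^{\zeta_1}$. By Lemma 4.1, some $\Psi\in X$ has real translates that are dense in $X$. Let $\phi=\operatorname{Re}\Psi$ on $\mathbb R^\ell$. It solves (7), because the $\Lambda_i$ are real. For every $G\in X$ and every real matrix $A$,

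$$\operatorname{Re}G(Ax)\ \text{ is a uniform limit on }I^d\text{ of functions }\phi(Ax+b). \tag{8}$$

*Choice of the matrices.* Regard $\mathbb C^\ell$ as a coordinate subspace of $\mathbb C^d$. Take a regular point $\zeta^0$ of $Y_0$ with $\zeta_1^0\ne0$. Choose standard basis vectors $v_1,\dots,v_{d-\kappa}$ that span a complement in $\mathbb C^d$ of the tangent space at $\zeta^0$. Define $\ell\times d$ matrices $A(t)$ by

$$A(t)^T\zeta=\zeta+\zeta_1\sum_{i=1}^{d-\kappa}t_iv_i .$$

They are real when $t$ is real. The map $(t,\zeta)\mapsto A(t)^T\zeta$ from $\mathbb C^{d-\kappa}\times Y_0$ to $\mathbb C^d$ has invertible differential at $(0,\zeta^0)$. Its image therefore contains an open set.

For $D\ge1$, put

$$\Gamma=\{0,\dots,D\}^{d-\kappa},\qquad Y_D=\bigcup_{t\in\Gamma}A(t)^TY_0 .$$

Suppose that a polynomial $P$ of degree at most $D$ vanishes on $Y_D$. For each $\zeta\in Y_0$, the polynomial $t\mapsto P(A(t)^T\zeta)$ has degree at most $D$ and vanishes on $\Gamma$, so it is identically zero. Thus $P$ vanishes on an open set, and $P=0$.

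*Reproduction of polynomials.* We pass from exponentials to polynomials by a limit of the kind used in [18]. By the preceding paragraph, evaluations at points of $Y_D$ span the dual of the space of polynomials of degree at most $D$. For each $|\alpha|\le D$ there are thus finitely many points $z\in Y_D$ and numbers $c_z$ with

$$\sum_zc_zz^\beta=\alpha!\,\delta_{\alpha\beta}\qquad(|\beta|\le D).$$

Taylor expansion gives, uniformly on $I^d$,

$$\epsilon^{-|\alpha|}\sum_zc_ze^{\epsilon z\cdot x}=x^\alpha+O(\epsilon).$$

If $z=A(t)^T\zeta$, then $e^{\epsilon z\cdot x}=e_\zeta(\epsilon A(t)x)$. Combine the monomials and group the terms by $t$. Every real polynomial of degree at most $D$ is then a uniform limit of sums

$$\sum_{t\in\Gamma}\operatorname{Re}G_{t,\epsilon}(\epsilon A(t)x),\qquad G_{t,\epsilon}\in X .$$

By (8), it lies in the uniform closure of $H_n^\ell(\phi)$ as soon as $n\ge(D+1)^{d-\kappa}$. Jackson's theorem bounds the $L_p$ distance from $W_p^{r,d}$ to these polynomials by $CD^{-r}$. This proves the upper bound. □

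For example, let $2\le\ell\le d$. Among continuous solutions on $\mathbb R^\ell$ of the Laplace, Helmholtz, heat or wave equation, the best attainable order for $q\le p$ is exactly $n^{-r/(d-\ell+1)}$.

The restriction $\kappa<d$ in Corollary 3.1 is necessary. For $Y=\mathbb C^d$, the construction leading to (8) gives a $\phi$ for which $H_1^d(\phi)$ is dense in $C(I^d)$.

Two limitations remain. When $\kappa=0$, we do not decide for which $\phi$ the logarithm is needed. Also, $\kappa(\phi)$ bounds the exponent of an individual dictionary but need not determine it. The logistic function has $\kappa=1$, yet the grid method of [1] limits its exponent to $r/d$. For the softplus function $\log(1+e^t)$ and $d\ge2$, the present method gives only the lower bound $cn^{-r/(d-1)}$.
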